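# Worst-Case Generalized Degrees of Freedom of Linear Covariance Structures in Mixed-Effects Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized degrees of freedom of a mixed-effects model measure how much its maximized log-likelihood overstates its fit to new data. Akaike's criterion charges $k$ degrees of freedom for $k$ covariance parameters. In this article, we study how large the true charge can be in correctly specified Gaussian models whose covariance is linear in its parameters.

For $m$ independent, identically distributed, mean-zero clusters and $k\ge3$, the supremum of the generalized degrees of freedom over all structures, cluster sizes and true covariance matrices is finite if and only if $m>k$. When $m-k\ge Ck^{3/4}(\log k)^{1/2}$, the supremum exceeds $k$ by an amount of exact order $k^2m/(m-k)^2$. When $m\ge Ck$, the likelihood has exactly one stationary point, except with exponentially small probability.

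For unbalanced or crossed designs fitted by restricted likelihood, this uniqueness and the upper bound $k+Ck^2/m$ hold with $m$ an effective number of clusters, provided $m\ge Ck\log(2k)$. All constants are absolute. Neither the parameter space nor the eigenvalues are assumed bounded.

**Keywords:** Covariance structure; generalized degrees of freedom; linear mixed-effects models; maximum likelihood threshold; restricted likelihood

## 1 Introduction

Linear mixed-effects models (LMMs) describe clustered data through fixed effects, random effects and a covariance structure. The last two are usually chosen by an information criterion, which must assign each candidate a cost. Zhang, Shen and Mumford (2012), extending Ye (1998), identified the correct cost under Kullback–Leibler (KL) loss. They called it the generalized degrees of freedom (GDF) of the LMM and estimated it by data perturbation. Their work leaves open how large this quantity can be, and even when it is finite. The difficulty is that the GDF involve the inverse of the fitted covariance matrix. The log-likelihood is not concave, and a rare, nearly singular fit can dominate the expectation.

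Several partial answers are available. Akaike (1973) charges $k$ for $k$ parameters, which is asymptotically right in a fixed regular model. Hurvich and Tsai (1989) and Bedrick and Tsai (1994) gave small-sample corrections for regression with scalar and unstructured covariance. Greven and Kneib (2010) studied the effect of the boundary of the parameter space. Spokoiny (2012) gave finite-sample likelihood expansions under global conditions that must be verified for each model.

For covariance matrices that are linear in their parameters (Anderson 1973), the likelihood can be unbounded (Fuhrmann and Miller 1988; Drton *et al.* 2019) or multimodal (Gross, Drton and Petrović 2012). The closest earlier result is that of Zwiernik, Uhler and Richards (2017). They showed that the true covariance matrix lies, with high probability, in a region where the log-likelihood is concave once the number of clusters is a sufficiently large multiple of the cluster size. That conclusion does not exclude stationary points outside the region or bound the expected KL loss.

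In this article, we obtain bounds that hold for every correctly specified Gaussian linear covariance structure and do not involve the cluster size. With $m$ identically distributed mean-zero clusters and $k\ge3$ parameters, the worst-case GDF are finite exactly when $m\ge k+1$. For $m-k\ge Ck^{3/4}(\log k)^{1/2}$ they equal

$$k+\Theta\!\left(\frac{k^2m}{(m-k)^2}\right).$$

Linear regression with random covariates has the same threshold and a correction of the same order. In this range, therefore, no linear covariance structure needs a correction of larger order than regression does. We also show that the likelihood has a single stationary point with high probability once $m\ge Ck$. This result and the corresponding GDF bound extend to general designs with $Ck\log(2k)$ effective clusters.

Section 2 defines the GDF and the effective number of clusters. Section 3 states the theorems, Section 4 gives examples, and Section 5 is a discussion. The proofs are in the Appendix.

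## 2 Generalized Degrees of Freedom of a Covariance Structure

Throughout, $c$ and $C$ denote positive absolute constants whose values may change. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

### 2.1 Linear covariance structures

Consider a Gaussian LMM $Y=X\beta+Zb+\epsilon$. Its restricted likelihood is the likelihood of $y=Q'Y$, where the columns of $Q$ form a basis of the orthogonal complement of the columns of $X$. We therefore study

$$y\sim N(0,\Sigma_0)\ \text{ in }\mathbb R^N,\qquad \ell(\Sigma)=-\tfrac12\left(\log\det\Sigma+y'\Sigma^{-1}y\right).$$

A *linear covariance structure with $k$ parameters* is a convex cone $\mathcal C$ of positive definite matrices, closed relative to the set of all positive definite matrices, whose linear span $\mathcal L$ has dimension $k$. It is *unconstrained* if it contains every positive definite matrix in $\mathcal L$. Variance components, correlated random coefficients, and banded, Toeplitz and moving average covariances all give linear structures. We always assume $\Sigma_0\in\mathcal C$, and we allow $\Sigma_0$ to lie on the boundary.

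Let $\hat\Sigma$ be any measurable maximizer of $\ell$ over $\mathcal C$. Formula (6) of Zhang, Shen and Mumford (2012) becomes

$$\mathcal G=\tfrac12E\left\{\operatorname{tr}(\hat\Sigma^{-1}\Sigma_0)-y'\hat\Sigma^{-1}y\right\}.\tag{1}$$

We set $\mathcal G=\infty$ if a maximizer fails to exist with positive probability. Otherwise $\mathcal G$ is the expected KL loss plus $E\{\ell(\hat\Sigma)-\ell(\Sigma_0)\}$. Both terms are nonnegative, so every upper bound below also bounds the KL risk.

A point of $\mathcal C$ is *stationary* if the derivative of $\ell$ toward every other point of $\mathcal C$ is nonpositive. All local maxima, and all solutions of the likelihood equations in $\mathcal C$, are stationary.

### 2.2 Effective number of clusters

A structure is *replicated with $m$ clusters* if each of its members is block diagonal with $m$ identical blocks. For a general structure, define

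$$m_*=\inf\left\{\frac{\|M\|_F^2}{\|M\|^2}:\ M=\Sigma^{-1/2}B\Sigma^{-1/2},\ \Sigma\in\mathcal C,\ 0\ne B\in\mathcal L\right\}.\tag{2}$$

This number does not depend on the true parameter. A ratio of the same kind governs the normal approximation of the score in Ekvall and Bottai (2025).

A replicated structure has $m_*\ge m$. In a balanced crossed or nested analysis of variance, the members of $\mathcal L$ are scalar on each stratum, so $m_*$ is at least the smallest stratum dimension. Example 2 treats unbalanced clusters.

## 3 Bounds on Generalized Degrees of Freedom

### 3.1 Many clusters

**Theorem 1—(unique stationary point and validity of the parameter count).** *There is an absolute constant $C_0$ with the following property. Let $\mathcal C$ be a linear covariance structure with $k$ parameters that contains $\Sigma_0$. Assume either that (1) it is replicated with $m\ge C_0k$ clusters, or that (2) $m:=m_*\ge C_0k\log(2k)$.*

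*Then a maximizer of $\ell$ exists almost surely, and with probability at least $1-Ce^{-cm}$ it is the only stationary point in $\mathcal C$. Moreover,*

$$\mathcal G\le k+Ck^2/m.$$

*If $\mathcal C$ is unconstrained, then $|\mathcal G-k|\le Ck^2/m$.*

### 3.2 The worst case

Let $\mathcal G^*(k,m)$ be the supremum of $\mathcal G$ over all replicated structures with $m$ clusters and $k$ parameters. The supremum includes all cluster sizes, all $\Sigma_0\in\mathcal C$ and all choices of maximizer.

**Theorem 2—(worst-case generalized degrees of freedom).** *Let $k\ge3$.*

*(a) $\mathcal G^*(k,m)<\infty$ if and only if $m\ge k+1$.*

*(b) There is an absolute constant $C_1$ such that, whenever $m-k\ge C_1k^{3/4}(\log k)^{1/2}$,*

$$k+\frac{k^2m}{12(m-k)^2}\ \le\ \mathcal G^*(k,m)\ \le\ k+\frac{Ck^2m}{(m-k)^2}.\tag{3}$$

*The lower bound holds for every $m>k$.*

The threshold has an informal explanation. Standardize so that $\Sigma_0=I$. A fitted eigenvalue of size $\lambda\ll1$ requires an eigenvector that is nearly orthogonal to all $m$ clusters. Eigenvectors are unchanged by rescaling a matrix or adding a multiple of $I$, so only $k-2$ parameters can move them. The event should thus have probability of order $\lambda^{(m-k+2)/2}$, which makes $1/\lambda$ integrable when $m>k$.

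The proof makes this count uniform in the cluster size, by replacing eigenvectors with polynomials whose degree does not depend on that size. Part (b) needs one further fact. The relevant eigenvectors, although they range over a curved set, have Gaussian width at most $\{1+o(1)\}\sqrt k$.

## 4 Examples

**Example 1 (regression is extremal).** Let $d=k-2\ge1$, and let each cluster have a covariance matrix of the unconstrained form

$$\begin{pmatrix}a&x'\\x&bI_d\end{pmatrix},\qquad x\in\mathbb R^d,$$

with true value $I$. This is a regression of the first coordinate on $d$ independent covariates of common variance $b$. Its coefficient is $\gamma=x/b$, and its error variance is $\sigma^2=a-\|x\|^2/b$.

The likelihood is unbounded if $m\le d$. Otherwise, the trace of the fitted precision matrix of one cluster is $d/\hat b+(1+\|\hat\gamma\|^2)/\hat\sigma^2$. Here $md\,\hat b\sim\chi^2_{md}$, and $m\hat\sigma^2\sim\chi^2_{m-d}$ independently of $\hat\gamma$. Hence $\mathcal G=\infty$ for $m\le k$.

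For $s=m-k\ge1$, we have $E\|\hat\gamma\|^2=d/(s+1)$, and therefore

$$\mathcal G=\frac{md}{md-2}+\frac m2\left\{\frac ks+\frac{k-2}{s+1}+\frac{k(k-2)}{s(s+1)}\right\}\ge k+\frac{mk(k-2)}{2s(s+1)}\ge k+\frac{k^2m}{12s^2}.$$

This proves the lower bounds in Theorem 2.

**Example 2 (unbalanced random coefficients).** Let cluster $i=1,\dots,m$ have covariance $\Sigma_i=\sigma^2I+Z_i\Psi Z_i'$, where $\Psi\succeq0$ is $q\times q$. Assume that each $Z_i$ has rank $q$ and more than $q$ rows, and that $Z_i'Z_i\preceq\rho Z_j'Z_j$ for all $i,j$. For any fixed-effects design of rank $p$, the restricted likelihood has

$$m_*\ge \frac{m}{5\rho^2}-2p.\tag{4}$$

To prove this, first take $p=0$. Write $B=\alpha\Sigma+\operatorname{diag}(Z_i\Gamma Z_i')$. Block $i$ of $M$ in (2) is $\alpha I$ plus a singular matrix of norm

$$a_i=\max_{x\ne0}\frac{|x'\Gamma x|}{x'\{\Psi+\sigma^2(Z_i'Z_i)^{-1}\}x}\ge\rho^{-1}\max_j a_j.$$

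The block has eigenvalue $\alpha$ and, for one choice of sign, eigenvalue $\alpha\pm a_i$. Its squared Frobenius norm is thus at least $(|\alpha|+a_i)^2/5\ge\|M\|^2/(5\rho^2)$.

Passing to $Q'Y$ compresses $M$ to a subspace of codimension $p$. This does not increase $\|M\|$, and it reduces $\|M\|_F^2$ by at most $2p\|M\|^2$. Inequality (4) follows.

**Example 3 (stationary errors).** A standard structure can also need a number of clusters proportional to $k$. Take unconstrained Toeplitz matrices of even order $k=2h$, with true value $I$. We show that the likelihood is unbounded with probability at least

$$P\{\operatorname{Binomial}(h-1,1/2)\ge m\}.$$

This tends to one as $k\to\infty$ if $m\le(1/4-\varepsilon)k$ for a fixed $\varepsilon>0$.

Put $\omega_l=(2l-1)\pi/k$. The matrices $P_l=\big(\tfrac2k\cos\{\omega_l(a-b)\}\big)_{a,b}$, for $l\le h$, are mutually orthogonal Toeplitz projections. They sum to $I$, and $P_l\mathbf 1\ne0$. For positive weights $w_l$, let $A=\sum_lw_l^{-1}P_l$. Then

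$$T=A-\frac{\mathbf 1\mathbf 1'}{\mathbf 1'A^{-1}\mathbf 1}$$

is positive semidefinite and Toeplitz, with kernel spanned by $\sum_lw_lP_l\mathbf 1$.

If $Y$ is the $m\times k$ data matrix, the vectors $YP_l\mathbf 1$ are independent, centered and Gaussian. By Wendel's (1962) formula, the displayed binomial probability is the probability that their convex hull contains the origin in its interior. On this event we can choose the weights so that every cluster lies in the range of $T$. As in Fuhrmann and Miller (1988), the likelihood at $T+\delta I$ then diverges as $\delta\downarrow0$.

**Example 4 (full likelihood).** Suppose that there are $m+r$ clusters of size $n$ with a common covariance matrix. Let each coordinate have its own coefficients on a between-cluster design of rank $r$. The residuals form $m$ replicated clusters, independent of the fitted mean. The full likelihood estimate of the covariance is $m/(m+r)$ times the restricted one. Substitution in the formula of Zhang, Shen and Mumford (2012) gives

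$$\mathcal G_{\rm full}=\frac{(m+r)rn}{m}+\frac{(m+r)(m+2r)}{m^2}\,\mathcal G.$$

Both theorems therefore apply to the full likelihood of this model through this identity.

## 5 Discussion

Theorem 2 bears on the choice of sample size in a corrected information criterion. With the number of clusters as sample size, the usual correction $k(k+1)/(m-k-1)$ has the worst-case order when $m\ge2k$ and $k$ is large. Nearer the threshold, within the range of (3), it is too small by a factor of order $m/(m-k)$. With the total number of observations as sample size, it is too small already in Example 1.

We have not computed the absolute constants. For $1\le m-k<C_1k^{3/4}(\log k)^{1/2}$, our upper bound is only $\exp(Ck\log k)$. We do not know whether regression is asymptotically extremal with its exact constant, or whether the logarithm in case (2) of Theorem 1 is needed. The theorems concern one correctly specified linear structure. They do not cover autoregressive parameters, misspecification, or the additional cost of searching among structures.

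## Appendix

We first give four lemmas. The covering number $\mathcal N(\mathcal M,\delta)$ is the smallest size of a $\delta$-net in $\mathcal M$. We use without comment the usual covering bounds for subsets, Lipschitz images and sets of differences. Distances are Euclidean or Frobenius unless stated otherwise.

### Lemma 1

*Let $V\subset\mathbb R^j$ be a real algebraic set of dimension at most $j'\le j$, defined by polynomials of degree at most $d$. Let $F$ be a polynomial map of degree at most $d$ into a Euclidean space. For $0<\delta\le1$, the set $\{F(\theta)/\|F(\theta)\|:\theta\in V,\ F(\theta)\ne0\}$ has covering number at most*

$$\{Cd\log(2d/\delta)\}^j\,\delta^{-j'}.$$

*If $P/Q$ is a rational map on $\mathbb R^j$ with degrees at most $d$, and $R\ge1$, then its values with $Q>0$ and $\|P/Q\|\le R$ have logarithmic covering number at most $Cj\log(2dR/\delta)$.*

### Proof of Lemma 1

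We use the random separation argument of Dudley (1978). Take $L\ge2$ points of the first set at mutual distances at least $\delta$. A random hyperplane through the origin separates a given pair with probability at least $\delta/\pi$. Hence some $l=\lceil2\pi\delta^{-1}\log L\rceil$ hyperplanes separate all pairs.

By Basu, Pollack and Roy (2005), $l$ polynomials of degree at most $d$ realize at most $d(2d-1)^{j-1}\sum_{i\le j'}\binom li4^i$ sign vectors on $V$. Therefore

$$L\le(2d)^j\delta^{-j'}\sum_{i\le j}\frac{(4l\delta)^i}{i!}\le\delta^{-j'}\left\{Cd\left(1+\frac{\log L}{j}\right)\right\}^j.$$

Taking logarithms gives $1+j^{-1}\log L\le C\log(2d/\delta)$, and substitution proves the first claim.

For the second claim, take $F=(P,RQ)$. The map $(a,b)\mapsto Ra/b$ is $CR$-Lipschitz on unit vectors with $b\ge2^{-1/2}$. ∎

### Lemma 2

*Let $\mathcal L$ be a $k$-dimensional space of symmetric matrices of any order. For $R\ge1\ge\delta>0$,*

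$$\log\mathcal N\big(\{\Sigma^{-1}-I:\ \Sigma\in\mathcal L,\ \Sigma\succ0,\ \|\Sigma^{-1}-I\|_F\le R\},\ \delta\big)\le Ck\log(2R/\delta).$$

### Proof of Lemma 2

We use polynomials that vanish at outlying eigenvalues, a device from the analysis of Krylov methods (see Saad 1980).

All eigenvalues $\lambda_i$ of $\Sigma$ are at least $1/(2R)$. At most $9R^2$ of them lie outside $[1/2,3/2]$; call these outliers. The others satisfy $\sum(1-\lambda_i)^2\le9R^2/4$. Put

$$r(x)=(1-x)^a\prod_{\text{outliers}}(1-x/\lambda_i).$$

Then $r(0)=1$ and $\|r(\Sigma)\|_F\le3R\,2^{-a}(3R)^{9R^2}$. Consequently, for some $J\le C(R/\delta)^3$ not depending on $\Sigma$,

$$\min_{\deg\psi<J}\|I-\Sigma\psi(\Sigma)\|_F\le\delta/(8R).$$

Let $j$ be the smaller of $J$ and the number of distinct eigenvalues. Restricting to $\deg\psi<j$ does not change the minimum. The Gram matrix $(\operatorname{tr}\Sigma^{a+b})_{1\le a,b\le j}$ of this least squares problem is positive definite. By Cramer's rule, the minimizing matrix $\psi(\Sigma)$ is a rational function of $\Sigma\in\mathcal L$, with positive denominator and degrees at most $CJ^2$. It lies within $\delta/4$ of $\Sigma^{-1}$.

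Apply Lemma 1 to $\psi(\Sigma)-I$ for each of the $J$ possible values of $j$. ∎

For the next lemma, let $y\sim N(0,I)$ and let $m\ge1$ be real. Define

$$\tau(M)=\frac{\operatorname{tr}M}{m},\qquad |M|=\frac{\|M\|_F}{\sqrt m},\qquad \|M\|_*=\max(|M|,\|M\|),$$

$$\xi(M)=\frac{y'My-\operatorname{tr}M}{m},\qquad \phi(M)=\frac{\|My\|}{\sqrt m}.$$

### Lemma 3

*Let $\mathcal M$ be a set of symmetric matrices with $\|M\|_*\le\rho$. Suppose that, in this norm, $\log\mathcal N(\mathcal M,\rho\delta)\le K\log(2/\delta)$ for all $0<\delta\le1$, where $K\ge1$. Let $x\ge0$ and $z=(K+x)/m$.*

*(a) With probability at least $1-Ce^{-x}$, all $M\in\mathcal M$ satisfy*

$$|\xi(M)|\le C\rho(\sqrt z+z),\qquad \phi(M)\le C\rho\sqrt{1+z}.$$

*(b) If $\rho=1$ and $|M|=1$ on $\mathcal M$, then for $0<\delta\le1$,*

$$P\Big(\inf_{\mathcal M}\phi\le\delta\Big)\le\mathcal N(\mathcal M,\delta)\left\{C\delta\sqrt{1+z\log(2/\delta)}\right\}^m+Ce^{-x}.$$

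### Proof of Lemma 3

Lemma 1 of Laurent and Massart (2000), applied to the positive and negative parts of $M$, gives

$$P\left\{|\xi(M)|>4\|M\|_*\left(\sqrt{x/m}+x/m\right)\right\}\le4e^{-x}.\tag{5}$$

Chain along nets of radii $2^{-j}\rho$, $j\ge0$. Level $j$ has at most $e^{2K(j+1)}$ links, each of norm at most $3\cdot2^{-j}\rho$. Apply (5) to each link with $x+(2K+1)(j+1)$ in place of $x$, and sum. This gives the first bound in (a). The second follows by applying the first to $\{M^2\}$, because $\phi(M)^2=|M|^2+\xi(M^2)$.

In (b), the eigenvalues of $M$ satisfy $u_i^2\le1$ and $\sum u_i^2=m$. For $\theta>0$, concavity of the logarithm gives

$$Ee^{-\theta m\phi(M)^2/2}=\prod_i(1+\theta u_i^2)^{-1/2}\le(1+\theta)^{-m/2}.$$

Thus $P\{\phi(M)\le a\}\le(\sqrt e\,a)^m$.

Now apply (a) to the differences of members of $\mathcal M$ that have norm at most $\delta$. Their covering constant is at most $CK\log(2/\delta)$. Hence $\phi\le C\delta\sqrt{1+z\log(2/\delta)}$ on all these differences, except with probability $Ce^{-x}$. The triangle inequality and a union bound over a $\delta$-net prove (b). ∎

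### Lemma 4

*Let $\mathcal L$ be a space of symmetric $n\times n$ matrices of dimension $k\ge3$, and let $1\le u\le k/\log k$. Let $\mathcal V$ be a nonempty set of unit vectors. Suppose that each $v\in\mathcal V$ satisfies $Bv=bv$ with $|b|\ge1/2$, for some $B\in\mathcal L$ whose eigenvalues obey $\sum_i\min(1,b_i^2)\le u$. Then, for $g\sim N(0,I_n)$,*

$$w(\mathcal V):=E\sup_{v\in\mathcal V}g'v\le\sqrt k\left\{1+C\left(\frac{u\log k}{k}\right)^{1/3}\right\}.$$

### Proof of Lemma 4

We use a random sketch in the manner of Halko, Martinsson and Tropp (2011). Let $\Omega$ be an independent standard Gaussian $n\times r$ matrix, with $r\ge8u$. Put

$$X=\sup\{g'x/\|x\|:\ 0\ne x=B\Omega a,\ B\in\mathcal L,\ a\in\mathbb R^r\}.$$

First fix $\Omega$. Let $E_1,\dots,E_k$ be a basis of $\mathcal L$. Form a matrix $T(a)$ from a largest subfamily of the vectors $E_i\Omega a$ that is linearly independent for some $a$. On a dense set of $a$, the projection onto $\mathcal L\Omega a$ is $\Pi_a=T(T'T)^{-1}T'$, and $X=\sup_a\|\Pi_ag\|$ over that set.

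The map $a\mapsto\Pi_a$ is rational with degrees at most $2k$. By Lemma 1, its logarithmic covering number is at most $Cr\log(2k/\delta)$. Use Gaussian concentration of $\|\Pi_ag\|$ on a 1-net, and Lemma 3(a) with $m=1$ for the differences. This gives

$$E_gX\le\sqrt k+C\sqrt{r\log k}.\tag{6}$$

Next fix $g$, and fix $v\in\mathcal V$ with its $B$ and $b$. Let $P$ project onto the span of $v$, $Bg$ and the eigenvectors of $B$ with $|b_i|>1$. Its rank $d$ is at most $u+2$, and $\|B(I-P)\|_F^2\le u$.

Let $a$ be the solution of $P\Omega a=v/b$ of least norm. The formula for the mean of an inverse Wishart matrix gives $E_\Omega\|a\|^2=b^{-2}/(r-d-1)\le8/r$. Set

$$x=B\Omega a=v+B(I-P)\Omega a.$$

The last term is orthogonal to both $v$ and $g$, and $(I-P)\Omega$ is independent of $a$. Hence $g'x=g'v$ and $E_\Omega\|x\|^2\le1+8u/r$. Since $X\ge|g'v|/\|x\|$, Jensen's inequality yields

$$|g'v|\le(1+8u/r)^{1/2}E_\Omega X.$$

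Take the supremum over $v$, average over $g$, and use (6). The choice $r=\lceil8u\{k/(u\log k)\}^{1/3}\rceil$ completes the proof. ∎

### A basic inequality

Transforming $y$ by $\Sigma_0^{-1/2}$ preserves $\mathcal G$, $m_*$, stationarity and replication. We therefore take $\Sigma_0=I$, and write

$$H=\Sigma^{-1}-I,\qquad f(\Sigma)=\frac2m\{\ell(\Sigma)-\ell(I)\}=-\tau(\log\Sigma+H)-\xi(H).$$

Definition (2), applied at $I$ and at $\Sigma$, gives $\|B\|\le|B|$ for $B\in\mathcal L$ and $\|H\|\le|H|$ for $\Sigma\in\mathcal C$. Formula (1) becomes

$$\mathcal G=\frac m2E\{-\xi(\hat H)\}.\tag{7}$$

The derivative of $f\{I+t(\Sigma-I)\}$ at $t=1$ is $-\xi(H)-\phi(H)^2$. Every stationary point thus belongs to

$$\mathcal S=\{\Sigma\in\mathcal C:\ \phi(H)^2\le-\xi(H)\}.\tag{8}$$

If $\mathcal C$ is unconstrained, equality holds in (8) at every stationary point.

Put $\mathcal S^+=\mathcal S\cap\{f\ge0\}$. A maximizer of $f$ on the segment from $I$ to any $\Sigma\in\mathcal C$ lies in $\mathcal S^+$, so $\sup_{\mathcal C}f=\sup_{\mathcal S^+}f$. Also $\log\det\Sigma\le y'y$ on $\mathcal S^+$. If $\|H\|$ is bounded on $\mathcal S^+$, this set is therefore compact and a maximizer exists.

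### Proof of Theorem 1

Put $\kappa=k$ in case (1), and $\kappa=k\log(2m)$ in case (2). Apply Lemma 2 to one block in case (1), and to the whole matrix in case (2). In the norm $\|\cdot\|_*$, it gives

$$\log\mathcal N(\{H:|H|\le R\},\delta)\le C\kappa\log(2R/\delta),\qquad R\ge1\ge\delta.\tag{9}$$

We choose a small absolute constant $r_0$ for Step 2, and then a small absolute constant $\eta$ for Step 1. Finally, we take $C_0$ so large that $10\kappa\le\eta m$.

*Step 1: distant points.* For $j\ge0$, let $\mathcal U_j$ consist of the matrices $U=H/|H|$ from the shell $2^jr_0\le|H|\le2^{j+1}r_0$. By (9),

$$\log\mathcal N(\mathcal U_j,\delta)\le C\kappa\{j+\log(2/\delta)\}.$$

Use Lemma 3 with $K=C\kappa(j+1)$ and $x=\eta m(j+1)$. Except with probability $Ce^{-x}$, part (a) gives $|\xi|\le C\sqrt\eta\,(j+1)$ on $\mathcal U_j$. A point of $\mathcal S$ in this shell then satisfies

$$\phi(U)^2\le C\sqrt\eta\,(j+1)2^{-j}\le\delta_j^2,\qquad \delta_j=\eta^{1/5}2^{-j/4}.$$

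By part (b), the probability that such a $U$ exists is at most

$$\{(2/\delta_j)^{C\eta}\,C\delta_j\log(2/\delta_j)\}^m+Ce^{-x}\le\delta_j^{m/2}+Ce^{-x}.$$

Thus $\mathcal S$ meets shell $j$ with probability at most $Ce^{-\eta m(j+1)}$. By the Borel–Cantelli lemma, a maximizer exists almost surely.

Integrating Lemma 3(a) gives $E\sup_{\mathcal U_j}\xi^2\le C(j+1)^2$. The Cauchy–Schwarz inequality then gives

$$E\{|\xi(\hat H)|;\ |\hat H|\ge r_0\}\le C\sum_{j\ge0}2^j(j+1)e^{-\eta m(j+1)/2}\le Ce^{-cm}.\tag{10}$$

*Step 2: uniqueness.* If $|H|\le r_0$, then $B=\Sigma-I$ satisfies $|B|\le2r_0$. Define

$$W=\sup_{j\ge1}\ 3^{1-j}\sup\{|\xi(B_1\cdots B_j)|:\ B_i\in\mathcal L,\ |B_i|\le1\}.$$

The unit ball of $\mathcal L$ has a $1/2$-net of size at most $5^k$. By multilinearity, the inner supremum is at most $2^j$ times its maximum over products of net points. Each such product has $\|\cdot\|_*\le1$. Applying (5) to the symmetrized products and summing over $j$, we obtain

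$$P\left[W>C\left\{\sqrt{(k+x)/m}+(k+x)/m\right\}\right]\le Ce^{-x}.\tag{11}$$

In particular, $P(W>r_0)\le Ce^{-cm}$ and $EW^4\le Ck^2/m^2$.

Give $\mathcal L$ the inner product $\langle B_1,B_2\rangle=\tau(B_1B_2)$, and let $B_0$ represent $\xi$ on $\mathcal L$. Then $|B_0|\le W$. On the ball $|B|\le2r_0$,

$$f(I+B)=\langle B_0,B\rangle-\tfrac12|B|^2-\sum_{j\ge3}(-1)^j(1-1/j)\tau(B^j)-\sum_{j\ge2}(-1)^j\xi(B^j).$$

Termwise differentiation shows that the Hessian differs from minus the identity by at most $C(|B|+W)$. For small $r_0$, the Hessian is therefore at most $-1/2$ times the identity whenever $W\le r_0$.

Let $\mathcal E$ be the event that $W\le r_0$ and $\mathcal S$ meets no shell. It has probability at least $1-Ce^{-cm}$. On $\mathcal E$, all stationary points lie in a convex set on which $f$ is strictly concave, so there is only one.

*Step 3: the GDF.* Work on $\mathcal E$, with $B=\hat\Sigma-I$. Stationarity gives $\langle\nabla f,B\rangle\ge0$, so $|B|\le2|B_0|\le2W$. If $\mathcal C$ is unconstrained, then $\nabla f=0$, so also $|B-B_0|\le CW^2$.

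Put $T(B)=2\tau(B^3)-3\xi(B^2)$. This function is $CW^2$-Lipschitz on $|B|\le2W$. By (8) and the series for $\hat H$,

$$\begin{aligned}-\xi(\hat H)&\le-2\xi(\hat H)-|\hat H|^2-\xi(\hat H^2)\\&=2\langle B_0,B\rangle-|B|^2+T(B)+O(W^4)\\&=|B_0|^2+T(B_0)-|B-B_0|^2+O(W^2|B-B_0|+W^4).\end{aligned}$$

Hence $-\xi(\hat H)\le|B_0|^2+T(B_0)+CW^4$. In the unconstrained case the first line is an equality, and $-\xi(\hat H)=|B_0|^2+T(B_0)+O(W^4)$.

For an orthonormal basis $E_1,\dots,E_k$ of $\mathcal L$, we have $B_0=\sum_a\xi(E_a)E_a$ and $E|B_0|^2=2k/m$. Symmetric matrices satisfy

$$E\{\xi(M_1)\xi(M_2)\xi(M_3)\}=8\tau(M_1M_2M_3)/m^2.$$

Since $|E_aE_b|\le1$, this gives $|E\xi(B_0^2)|\le8k^2/m^2$. With Bessel's inequality, it also gives

$$0\le E\tau(B_0^3)=\frac8{m^2}\sum_{a,b,c}\tau(E_aE_bE_c)^2\le\frac{8k^2}{m^2}.$$

It remains to consider $\mathcal E^c$. There we use (10), (11), the bound $|\xi(H)|\le CW$ for $|H|\le r_0$, and the Cauchy–Schwarz inequality. They show that $\mathcal E^c$ contributes at most $Ce^{-cm}$ to the expectations of $|\xi(\hat H)|$, $|B_0|^2$ and $|T(B_0)|$. Substitution in (7) completes the proof. ∎

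### Proof of Theorem 2

Example 1 gives the lower bounds, and Theorem 1 gives the upper bounds for $m\ge C_0k$. Assume from now on that $k<m<C_0k$, and put $s=m-k$.

Identify each replicated matrix with its $n\times n$ block. Let $Y$ be the $m\times n$ data matrix and $S=Y'Y/m$. Then

$$|M|=\|M\|_*=\|M\|_F,\qquad \xi(M)=\operatorname{tr}\{M(S-I)\},\qquad \phi(M)^2=\operatorname{tr}(M^2S).$$

For $\Sigma$ with eigenvalues $\lambda_1\le\dots\le\lambda_n$, define

$$D(\Sigma)=\sum_i\log\frac{(1+\lambda_i)^2}{4\lambda_i}.$$

Gaussian integration gives $Ee^{mf(\Sigma)/4}=e^{-mD(\Sigma)/4}$. Each summand of $D$ is comparable to $\min(|\log\lambda_i|,\log^2\lambda_i)$, so

$$\sum_i\min\{1,(\lambda_i-1)^2+(\lambda_i^{-1}-1)^2\}+\sum_{\lambda_i\le1/2}\log\frac1{\lambda_i}\le CD(\Sigma).\tag{12}$$

Also $\lambda_n\le4e^{D(\Sigma)}$. Below, $t$ is an integer with $t\ge t_0$, where $t_0$ is a large absolute constant.

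*Step 1: localization.* For a sufficiently large absolute constant $A$, put

$$\mathcal D_t=\{\Sigma\in\mathcal C:\ \lambda_1\ge e^{-t},\ D(\Sigma)\le At\}.$$

We claim that, except with probability $Ce^{-mt}$, every $\Sigma\in\mathcal C$ with $\lambda_1\ge e^{-t}$ and $f(\Sigma)\ge0$ lies in $\mathcal D_t$.

Consider the matrices with $\lambda_1\ge e^{-t}$ and $u\le D\le2u$, where $u\ge At$. By (12), they have $|H|\le R=Ce^t\sqrt u$. By Lemma 2, they can be divided into $\exp\{Ck\log(2R)\}$ cells on which $H$ varies by at most one. In each cell, choose a representative that minimizes the nonrandom part $\log\det\Sigma+\operatorname{tr}H$ of $-f$ to within one.

Apply Lemma 3(a) to differences within cells, with $K=Ck\log(2R)$ and $x=cmu$. If $c$ is small and $A$ is large, $\xi$ varies by at most $u/4$ within every cell, except with probability $Ce^{-cmu}$. A point with $f\ge0$ then has a representative with $f\ge-u/2$.

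For each representative, Markov's inequality bounds the probability of this by $e^{-mu/8}$. There are at most $e^{mu/16}$ cells when $A$ is large. Summing over $u=2^jAt$ proves the claim.

*Step 2: reduction to one event.* Let $H^\flat$ be $H$ with its eigenvalues truncated from above at one. Truncation is a contraction in the Frobenius norm, and $|H^\flat|\le C\sqrt t$ on $\mathcal D_t$ by (12). Lemmas 2 and 3(a), with $K=Ckt$ and $x=mt$, give $|\xi(H^\flat)|\le Ct^{3/2}$ on $\mathcal D_t$, except with probability $Ce^{-mt}$.

Both $H-H^\flat$ and $S$ are positive semidefinite. Using (12) again, we obtain

$$-\xi(H)\le Ct^{3/2}+\sum_{\lambda_i\le1/2}\frac1{\lambda_i}\le Ct^{3/2}+\frac{e^t}{t}\sum_{\lambda_i\le1/2}\log\frac1{\lambda_i}\le A'e^t\tag{13}$$

for an absolute constant $A'$.

Let $F_t$ be the event that some $\Sigma\in\mathcal D_t$ has $\lambda_1\le e^{1-t}$ and $\phi(H)^2\le A'e^t$. Suppose that neither $F_{t'}$ nor an exceptional event above occurs for any integer $t'\ge t$. Then (8) and (13) exclude each range $e^{-t'}\le\lambda_1\le e^{1-t'}$ from $\mathcal S^+$. Hence $\lambda_1\ge e^{-t}$ and $-\xi(H)\le A'e^t$ throughout $\mathcal S^+$.

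A maximizer therefore exists almost surely if $\sum_tP(F_t)<\infty$. In that case, summing the tail probabilities in (7) gives, for every integer $t_*\ge t_0$,

$$\mathcal G\le Cm\Big\{e^{t_*}+\sum_{t\ge t_*}e^tP(F_t)\Big\}.\tag{14}$$

*Step 3: the exact exponent.* We prove that

$$P(F_t)\le t^{Ck}e^{-t(s+2)/2}.\tag{15}$$

Fix $\Sigma\in\mathcal D_t$ with $\lambda_1\le e^{1-t}\le1/4$, and put $\varepsilon=e^{-(A+2)t}$. By (12), at most $Ct$ eigenvalues lie outside $[1/2,3/2]$, and the others satisfy $\sum(1-\lambda_i)^2\le Ct$. Let

$$\psi(x)=(1-x)^a\prod_i\frac{\lambda_i-x}{\lambda_i-\lambda_1},$$

where the product runs over the outliers that exceed $\lambda_1+\varepsilon/2$. Each factor in the product has absolute value at most $4/\varepsilon$ on $[1/2,3/2]$, and $\psi(\lambda_1)\ge(3/4)^a$. For a suitable $a\le Ct^2$, it follows that

$$\frac{\operatorname{tr}\{\psi(\Sigma)^2\Sigma\}}{\operatorname{tr}\{\psi(\Sigma)^2\}}\le\lambda_1+\frac\varepsilon2+Ct(4/9)^a(4/\varepsilon)^{Ct}\le\lambda_1+\varepsilon.\tag{16}$$

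The degree of $\psi$ is bounded by an integer $J\le Ct^2$ that does not depend on $\Sigma$.

Let $\nu$ be the number of distinct eigenvalues of $\Sigma$. Let $\mu$ be the minimum of the quotient in (16) over nonzero polynomials of degree at most $J'=\min(J,\nu-1)$. Then $\lambda_1\le\mu\le\lambda_1+\varepsilon$. Put $\Xi=\Sigma-\mu I\in\mathcal L$, and define

$$\Gamma_j(\Xi)=(\operatorname{tr}\Xi^{a+b+1})_{0\le a,b\le j}.$$

This matrix represents the quadratic form $\psi\mapsto\operatorname{tr}\{\psi(\Xi)^2\Xi\}$. It is positive semidefinite for $j\le J'$ and singular for $j=J'$.

Take the least $j$ for which $\Gamma_j(\Xi)$ is singular. Let $M_j(\Xi)=\sum_{b\le j}c_b\Xi^b$, where the $c_b$ are the cofactors of its last row, with $M_0=I$. The vector $(c_b)$ lies in the kernel of $\Gamma_j(\Xi)$, and $c_j>0$. Since $j<\nu$, we have $M_j(\Xi)\ne0$.

The normalized matrix $M=M_j(\Xi)/|M_j(\Xi)|$ commutes with $\Sigma$ and satisfies $\operatorname{tr}(M^2\Sigma)=\mu$. Therefore

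$$|M(\Sigma-\lambda_1I)|^2\le\lambda_n\varepsilon\le4e^{-2t},\qquad\text{and so}\qquad |M\Sigma|\le Ce^{-t}.\tag{17}$$

Let $\mathcal M$ be the nonrandom set of all matrices $M$ obtained in this way. The case $j=0$ contributes one point. For each $j\ge1$ that occurs, $M_j$ and $\det\Gamma_j$ are homogeneous polynomials on $\mathcal L$ of degree at most $Ct^4$. The polynomial $\det\Gamma_j$ is not identically zero, because $\Gamma_j(\Sigma)\succ0$. Hence

$$\{\Xi\in\mathcal L:\ |\Xi|^2=1,\ \det\Gamma_j(\Xi)=0\}$$

has dimension at most $k-2$. By homogeneity and Lemma 1,

$$\mathcal N(\mathcal M,\delta)\le\{Ct\log(2t/\delta)\}^{Ck}\,\delta^{-(k-2)}.\tag{18}$$

The matrix $M_j(\Sigma-\mu I)\Sigma$ is also a polynomial of degree at most $Ct^4$ in $k+1$ variables. Lemmas 1 and 3(a), with $K=Ck\log t$ and $x=mt$, give $\phi(M\Sigma)\le C\sqrt t\,|M\Sigma|$ uniformly, except with probability $Ce^{-mt}$.

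Now $M=M\Sigma+M\Sigma H$. Outside that exceptional event, (17) shows that $F_t$ produces an $M\in\mathcal M$ with

$$\phi(M)\le\phi(M\Sigma)+\|M\Sigma\|\,\phi(H)\le Ce^{-t/2}.$$

Apply Lemma 3(b) with $\delta=Ce^{-t/2}$, $K=Ck\log t$ and $x=mt$. Together with (18), it gives

$$P(F_t)\le t^{Ck}e^{t(k-2)/2}(Cte^{-t/2})^m+Ce^{-mt}.$$

Since $m<C_0k$, this proves (15).

For $s\ge1$, inequalities (14) and (15) give

$$\mathcal G\le Cm\Big(1+\sum_{t\ge t_0}t^{Ck}e^{-t/2}\Big)\le\exp(Ck\log k).$$

This proves part (a).

*Step 4: the sharp order.* Assume $s\ge C_1k^{3/4}(\log k)^{1/2}$. Let $t_1=C(k/s)\log k$, with $C$ so large that (15) gives $e^tP(F_t)\le e^{-ts/4}$ for $t\ge t_1$. These terms have a bounded sum.

For $t\le t_1$, let $\mathcal V_t$ be the set of unit eigenvectors for the smallest eigenvalue of those $\Sigma\in\mathcal D_t$ with $\lambda_1\le e^{1-t}$. We may assume it is nonempty. Since $\phi(H)^2\ge(\lambda_1^{-1}-1)^2v'Sv$, the event $F_t$ implies

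$$\inf_{v\in\mathcal V_t}v'Sv\le Ce^{-t}.\tag{19}$$

We apply Lemma 4 with $B=\Sigma-I$ and $u=Ct$, as (12) permits. Here

$$\frac{u\log k}{k}\le\frac{C\log^2k}{s}\le CC_1^{-4}\left(\frac sk\right)^3.$$

For large $C_1$, this is at most one, and the lemma gives $w(\mathcal V_t)\le\sqrt k+s/(8\sqrt m)$.

Gordon's (1988) inequality states that, for any set $\mathcal V$ of unit vectors and any $z>0$,

$$P\Big\{\inf_{v\in\mathcal V}\|Yv\|\le\sqrt{m-1}-w(\mathcal V)-z\Big\}\le e^{-z^2/2}.$$

Take $z=s/(8\sqrt m)$, and use $s\ge8$ and $\sqrt m-\sqrt k\ge s/(2\sqrt m)$. Except with probability $e^{-s^2/(128m)}$, we obtain

$$\inf_{v\in\mathcal V_t}v'Sv\ge\frac{s^2}{64m^2}.$$

This contradicts (19) for $t\ge t_*:=\lceil2\log(m/s)+C\rceil$. For large $C_1$ we also have $t_1\le s^2/(128m)$. Consequently,

$$\sum_{t_*\le t\le t_1}e^tP(F_t)\le Ce^{t_1-s^2/(128m)}\le C.$$

Inequality (14) now gives $\mathcal G\le Cm^3/s^2\le Ck^2m/s^2$, which proves part (b). ∎
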